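# How fine must the grid be? Polynomial-time estimation and a low-degree barrier for sparse multivariate functional PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the first principal component of a Gaussian process with $D$ components of mean-square regularity $\alpha$, from $n$ noisy copies observed at $p$ grid points. The first eigenfunction has at most $s$ nonzero components and an eigenvalue of order $\mu$. The other eigenvalues and the pointwise variances are bounded, and $D,s,p,\mu$ grow as powers of $n$. Suppose that $\sqrt n\ll s/\mu\ll n$. Exhaustive search is then consistent as soon as $p^{2\alpha}\gg s/\mu$. We construct a polynomial-time estimator that attains the minimax rate for every $D\ll n\mu^2$, provided that
$$p^{2\alpha}\gg \frac s\mu\max\Big(1,\frac{\mu^{1-2\alpha}}{\sqrt n}\Big).$$
Between these two grid sizes, and for $D$ close to $n\mu^2$, any consistent estimator solves a testing problem on which all polynomials of degree $n^\delta$ fail, for some $\delta>0$. Under the low-degree conjecture for that problem, discretization alone therefore opens a gap between statistical and computational limits. In this class of processes, such a gap occurs for some parameters if and only if $\alpha<1/2$. We also find the threshold for each $D$ between $n^2\mu^4/s^2$ and $n\mu^2$.

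## 1 Introduction

Let $Z_1,\dots,Z_n$ be independent copies of a centered process $Z$ on $[0,1]$ with values in $\mathbb R^D$. On the grid $t_h=h/(p-1)$ we observe
$$Y_{i,d}(t_h)=Z_{i,d}(t_h)+\varepsilon_{i,d,h},\qquad i\le n,\quad d\le D,\quad 0\le h\le p-1. \tag{1}$$
The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the curves, and $\sigma>0$ is fixed. The target is the first eigenfunction $f_1$ of the covariance operator, which involves at most $s$ of the $D$ curves. We ask how large $p$ must be for $f_1$ to be estimated by a procedure that runs in polynomial time.

### 1.1 Motivation and model

Multivariate functional principal components analysis was developed for fixed $D$ in [8, 15] and for large $D$ in [18]. For one curve observed as in (1), the minimax rate is $n^{-1}+p^{-2\alpha}$ [2]. Smoother curves and other designs are treated in [5, 24].

Belhakem [1] studied the sparse multivariate model and gave an upper bound of order $s/n+s^2p^{-2\alpha}$, up to logarithms. His estimator needs a small ball known to contain the target. His conditions also require $s\lesssim\sqrt n$ and a grid that grows with the ambient dimension, $D\lesssim p^\alpha$. His lower bound contains no such link between $D$ and $p$. This raises the question of whether a link of this kind is ever needed.

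We show that it can be needed for computation. We consider one strong component, with eigenvalue of order $\mu\to\infty$, over a background with bounded spectrum. For vector data, the known efficient methods succeed when $s/\mu\ll\sqrt n$, or when $D\ll n\mu^2$ and $s/\mu\ll n$. There is evidence that they cannot do better [3, 11].

A rough process can have little variance in $L^2$ and much more on the grid. Sampling can therefore create dense spurious components that are as strong as the true one. Up to constants, their number is at most $1+r$, and the comparison that matters is between
$$r=\frac{D}{\mu^{1+2\alpha}p^{2\alpha}}\qquad\text{and}\qquad r_*=\frac{n^2\mu^2}{s\sqrt D}. \tag{2}$$
Exhaustive search ignores these components because they are not sparse. An efficient method has to find the sparse component among them.

Our results concern the Gaussian class of Section 3, with parameters that are powers of $n$ and with $s/\mu\ll\min(n,p^{2\alpha})$. Suppose that $D\ll n\mu^2$.

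* If $r\ll\min(n,r_*)$, a polynomial-time estimator attains the minimax rate, with no pilot estimate (Theorem 3).
* If $r_*\ll\min(n,r)$, estimation is at least as hard as a testing problem that low-degree polynomials cannot solve (Theorem 2).

These two statements give the thresholds announced in the abstract (Corollary 4). Passing from the second statement to all polynomial-time algorithms requires a conjecture, stated in Section 4. The case where $r$ and $r_*$ both exceed $n$ and $s/\mu\gg\sqrt n$ remains open. It does not arise when $\alpha\ge1/2$.

The closest earlier work is that of d'Orsi, Kothari, Novikov and Steurer [12]. They gave low-degree evidence that adversarial perturbations make sparse PCA harder when the signal is strong; see also [21]. In our setting the perturbation is the discretization error of independent Gaussian curves, and we determine the size at which it becomes an obstacle.

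Our lower bound uses a noisy form of the planted vector problem of Mao and Wein [20]. Our estimator uses a version of the fourth-moment matrix of Hopkins, Schramm, Shi and Steurer [17]. In [17, 20] the subspace is given and its nuisance directions are independent Gaussian vectors. Here the subspace must be learned, and the nuisance is arbitrary within the class and may be correlated with the background.

### 1.2 Organization of the article

Section 2 fixes the notation. Section 3 defines the class and gives the statistical benchmark. Section 4 contains the lower bound. The estimator is defined in Section 5 and its guarantees are stated in Section 6. The proofs are in Section 7.

## 2 Definitions

Let $\mathbb H=L^2([0,1])^D$, with $\langle f,f'\rangle=\sum_d\int f_df'_d$. The covariance operator of $Z$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and a unit first eigenfunction $f_1$. An element of $\mathbb H$ is *$s$-sparse* if at most $s$ of its components are nonzero. The loss is $\ell(f,f')=\min_\pm\|f\pm f'\|$.

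The interval $I_h=[h/p,(h+1)/p]$ contains $t_h$. Let $\mathbb H_p\subset\mathbb H$ be the space of histograms on these intervals, identified isometrically with $\mathbb R^{Dp}$. For a continuous function $z$, let $Jz\in\mathbb H_p$ take the value $z(t_h)$ on $I_h$.

In the same way, the observations of one subject form a histogram $Y\in\mathbb H_p$. It is the sum of $JZ$ and an independent noise with covariance $(\sigma^2/p)I$. We write $\Sigma=\operatorname{Cov}(Y)$.

**Notations.** A vector $x\in\mathbb H_p$ has $D$ blocks $x_d$. The vector $x_T$ keeps the blocks in a set $T$, and $\mathcal T_s(x)$ keeps the $s$ blocks of largest norm. For matrices, $\Lambda_d$ is a block of $p$ rows and $\Theta_{dd'}$ is a $p\times p$ block. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\operatorname{sym}M=(M+M^\top)/2$.

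The relation $x\ll y$ means that $x=O(n^{-\delta}y)$ for some $\delta>0$. Throughout, $D,s,p,\mu$ are fixed positive powers of $n$, rounded when necessary, and $\mu\le s\ll D$. We set
$$\theta=\frac\mu s,\qquad \rho=\frac s\mu\Big(p^{-2\alpha}+\frac{\log D}n\Big).$$
Constants $c,C$ depend only on the exponents, on $\sigma$ and on the constants of the class. "With high probability" means with probability tending to one, uniformly over the class.

Running times are counted in real arithmetic. Gaussian sampling, spectral decomposition and semidefinite programming count as polynomial-time operations. An estimator returns a unit vector of $\mathbb H$ in a form that allows its components to be integrated.

## 3 Definition of the class of processes

**Definition 1.** Fix $\alpha\in(0,1]$, $L>0$ and $B\ge4$. The class $\mathcal P$ consists of the laws of continuous centered Gaussian processes such that, for all $d,t,t'$,
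$$\mathbb E\big(Z_d(t)-Z_d(t')\big)^2\le L|t-t'|^{2\alpha},\qquad \mathbb EZ_d(t)^2\le B,$$
and such that $\mu\le\mu_1\le2\mu$, $\mu_2\le B$ and $f_1$ is $s$-sparse.

The components may be dependent in any way that is compatible with $\mu_2\le B$. In [1] the maximum over $d$ is taken inside the expectation of the squared increment. That gives a smaller class, which still contains the processes used in our lower bounds.

Our standing condition is
$$s/\mu\ll\min(n,p^{2\alpha}). \tag{S}$$

**Proposition 1.** *For large $n$, every estimator $\hat f$ satisfies*
$$\sup_{\mathcal P}\mathbb P\big(\ell(\hat f,f_1)^2\ge c\min(1,\rho)\big)\ge c.$$
*Under (S), an exhaustive-search estimator satisfies $\ell(\hat f,f_1)^2\le C\rho$ with high probability.*

Thus $\rho$ is the minimax rate in probability, and the grid that is statistically needed does not depend on $D$. The proposition serves as a benchmark. Its lower bound follows the arguments of [1, 4, 23].

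## 4 Lower bound

**Definition 2.** Let $k\ge1$, $a>0$, $\pi\in(0,1)$ and $\gamma\ge0$. The *hidden direction problem* is to test between two laws for $x_1,\dots,x_D\in\mathbb R^k$:
$$Q:\ x_d=\sqrt\gamma\,z_d+z_d',\qquad\qquad P:\ x_d=a\,\omega_dv+\sqrt\gamma\,(I-vv^\top)z_d+z'_d .$$
Here $v$ is uniform on the unit sphere and $z_d,z'_d$ are standard Gaussian vectors. The variable $\omega_d$ equals $\pm1$ with probability $\pi/2$ each, and $0$ otherwise. All these variables are independent.

When $\gamma=\pi a^2$, the two laws have the same covariance, even given $v$.

**Theorem 2.** *Assume (S), $s/\mu\gg\sqrt n$, and one of the following conditions:*

* *(H1) $D\gg n\mu^2$. In this case put $k=n$ and $\gamma=0$.*
* *(H2) $D\ll n\mu^2$ and $r_*\ll\min(n,r)$. In this case put $k=\lceil\sqrt{r_*\min(n,r)}\,\rceil$ and $\gamma=\pi a^2$.*

*Let $\pi=3s/(4D)$ and $a^2=18n\theta$. Then:*

*(a) There is $\delta>0$ such that, uniformly over polynomials $F$ of degree at most $n^\delta$,*
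$$|\mathbb E_PF-\mathbb E_QF|\le o(1)\sqrt{\operatorname{Var}_QF}.$$

*(b) Suppose that $\ell(\hat f,f_1)\to0$ in probability, uniformly over $\mathcal P$. Then one call to $\hat f$ and polynomial extra time give a test of $P$ against $Q$ whose two error probabilities tend to zero.*

The proof is in Subsection 7.1.

**Remark.** Both parts are unconditional. The *low-degree conjecture for this problem* says that, when (a) holds, no polynomial-time test has vanishing errors; see [16, 20]. It implies that no polynomial-time estimator is uniformly consistent under the assumptions of Theorem 2. Some general versions of the conjecture are false [7], so we invoke it only for this particular Gaussian problem.

Case (H1) is the known barrier for vector data [11], which we include to complete the picture. Case (H2) is the barrier created by the grid.

## 5 Definition of the estimator

The estimator uses $s$, $\mu$ and $\alpha$. It is defined under (S) and either of the following conditions:

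* (E1) $s/\mu\ll\sqrt n$;
* (E2) $D\ll n\mu^2$ and $r\ll\min(n,r_*)$.

The subjects are split into a bounded number of batches of size $m\asymp n$. Every operation uses fresh batches. Steps 1 to 3 select a set $T$ of components. If (E1) holds or $D\le n$, we skip them and take $T=\{1,\dots,D\}$. Otherwise we put
$$\eta=\max\Big\{\frac1\mu,\ \frac1{n\theta},\ \frac{p^{-2\alpha}}\theta,\ \frac D{n\mu^2},\ \frac rn,\ \frac r{r_*}\Big\}\ll1,\qquad A=\eta^{-1/20}. \tag{3}$$

**Step 1: features.** Let $\mathbf Y_0$ be the $q\times Dp$ data matrix of $q=\lfloor m/100\rfloor$ subjects. Let $\hat C$ be the empirical second-moment matrix of $\mathbf Y_0Y$ on another batch. The features of a subject are
$$\psi=\hat C^{-1/2}\mathbf Y_0Y\in\mathbb R^q.$$

The next two steps use repeated estimates of the regression of $Y$ on $\psi$. Take a fresh batch with data matrix $\mathbf Y$ and $m\times q$ feature matrix $\Psi$. From $\Psi$, compute an $m\times q$ matrix $O$ with $O^\top O=I$ and $O^\top\Psi=0$. With $\tau=4/m$, put
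$$H=\Psi(\Psi^\top\Psi)^{-1}+O\big(\tau I-(\Psi^\top\Psi)^{-1}\big)^{1/2},\qquad\hat\Lambda=\mathbf Y^\top H .$$
We call $\hat\Lambda$ a *draw*. The second term of $H$ ensures that $\Psi^\top H=I$ and $H^\top H=\tau I$ hold together. If the square root does not exist, the estimator returns an arbitrary unit vector.

**Step 2: spectral window.** Take two draws. Let $V_0\subset\mathbb R^q$ be spanned by the eigenvectors of $\hat G=\operatorname{sym}(\hat\Lambda^{(1)\top}\hat\Lambda^{(2)})$ whose eigenvalues lie in $[\mu/A,A\mu]$.

**Step 3: screening.** In round $j=0,1,\dots$, let $k=\dim V_j$. Take five draws and restrict them to $V_j$, so that they have $k$ columns. Put
$$b=\frac\theta A+\frac{A\sqrt k}n,\qquad T_j=\big\{d:\langle\hat\Lambda_d^{(1)},\hat\Lambda_d^{(2)}\rangle\ge b\big\}.$$
If $k\le1$, stop. Otherwise let $V_{j+1}\subset V_j$ be spanned by the eigenvectors of the $\lceil k/A\rceil$ largest eigenvalues of
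$$\hat M=\sum_{d\notin T_j}\hat w_d\,\hat\Lambda_d^{(5)\top}\hat\Lambda_d^{(5)},\qquad \hat w_d=\langle\hat\Lambda_d^{(3)},\hat\Lambda_d^{(4)}\rangle .$$
The number of rounds is bounded because $A\gg1$. Set $T=\bigcup_jT_j$.

**Step 4: pilot.** Let $\hat\Sigma_T$ be the empirical second-moment matrix of $Y_T$. Solve the following block version of the relaxation of [9]:
$$\hat X\in\arg\max\Big\{\langle\hat\Sigma_T,X\rangle:\ X\succeq0,\ \operatorname{tr}X=1,\ \sum_{d,d'\in T}\|X_{dd'}\|_F\le s\Big\}. \tag{4}$$
Apply $\mathcal T_s$ to a leading eigenvector of $\hat X$ and normalize. Call the result $v_0$.

**Step 5: refinement.** Apply the truncated power step of [25],
$$v_{j+1}=\mathcal T_s(\hat\Sigma v_j)/\|\mathcal T_s(\hat\Sigma v_j)\|,$$
with a fresh empirical second-moment matrix $\hat\Sigma$ of $Y$ each time. The estimator $\hat f$ is the vector obtained after $\lceil\log n/\log\min(\mu,\theta p^{2\alpha})\rceil$ steps.

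## 6 Upper bound for histograms

**Theorem 3.** *Assume (S), and either (E1) or (E2). The estimator of Section 5 runs in polynomial time. With high probability, uniformly over $\mathcal P$,*
$$\ell(\hat f,f_1)^2\le C\,\frac s\mu\Big(p^{-2\alpha}+\frac{\log D}n\Big).$$

The proof is in Subsection 7.2. To state the consequences for the grid, define
$$p_0^{2\alpha}=\frac s\mu,\qquad p_D^{2\alpha}=\frac s\mu\max\Big(1,\frac{D^{3/2}}{n^2\mu^{2+2\alpha}}\Big),\qquad p_*^{2\alpha}=\frac s\mu\max\Big(1,\frac{\mu^{1-2\alpha}}{\sqrt n}\Big).$$

**Corollary 4.** *Assume $\sqrt n\ll s/\mu\ll n$.*

*(i) Let $n^2\mu^4/s^2\ll D\ll n\mu^2$. If $p\gg p_D$, the minimax rate is attained in polynomial time. If $p_0\ll p\ll p_D$, the conclusions of Theorem 2 hold.*

*(ii) If $p\gg p_*$, the minimax rate is attained in polynomial time for every $D\ll n\mu^2$. If $p_0\ll p\ll p_*$, the conclusions of Theorem 2 hold for $D=n^{1-\delta}\mu^2$ and all small enough $\delta>0$.*

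*(iii) If $\alpha\ge1/2$, then $p_*=p_0$. If $\alpha<1/2$, then $p_*\gg p_0$ whenever $\mu^{1-2\alpha}\gg\sqrt n$.*

**Remark.** For example, take $\alpha=1/4$, $\mu=n^2$, $s=n^{2.75}$ and $D=n^{4.9}$. Consistent estimation is impossible for $p\ll n^{1.5}$, and the minimax rate is attained in polynomial time for $p\gg n^{2.2}$. In between, exhaustive search succeeds but the low-degree barrier applies. The exponent $1/2$ in (iii) is also the critical regularity for the asymptotic equivalence of regression on a grid and white noise [6].

**Remark.** Case (E1) and the case $D\ll n\mu$ need only Steps 4 and 5. They rest on the robustness of the semidefinite relaxation, observed in [12]. In particular, no link between $D$ and $p$ is needed when $s\lesssim\sqrt n$.

The sum-of-squares algorithm of [12] requires $D\gtrsim n^t$ and $n\theta\gtrsim(D/s)^{1/t}$ for an integer $t$. For $t=1$ this gives $D\lesssim n\mu$. For $t\ge2$ and $n\theta^2\le1$ it gives $D/s^2\lesssim(n\theta^2)^2$, that is, $r_*\gtrsim n$. Those guarantees therefore do not cover the range of Corollary 4(i) when $D\gg n\mu$.

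**Remark.** Apart from boundary exponents, Theorems 2 and 3 leave one region undecided under (S): $s/\mu\gg\sqrt n$ and $\min(r,r_*)\gg n$. It is empty unless $(s/\mu)^3\ll n\mu^{1-2\alpha}$. It does not affect Corollary 4.

## 7 Proofs

We use three standard facts [10, 19, 22]. Let $G$ be a standard Gaussian matrix with $N$ rows and $k$ columns, and let $t\ge1$.

* **(G1)** For a fixed matrix $K$, we have $\|KG\|\le\|K\|_F+\|K\|(\sqrt k+t)$ with probability at least $1-e^{-t^2/2}$. If $N\ge k$, all singular values of $G$ are within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
* **(G2)** For a fixed symmetric matrix $K$, with probability at least $1-e^{-t}$,
$$\|G^\top KG-(\operatorname{tr}K)I\|\le C\big(\sqrt{k+t}\,\|K\|_F+(k+t)\|K\|\big).$$
This is the Hanson–Wright inequality applied on a net of the sphere.
* **(G3)** Consider polynomially many vector-valued polynomials $F$ of degree at most two in Gaussian variables. With high probability they all satisfy $\|F\|\le C\log n\,(\mathbb E\|F\|^2)^{1/2}$. This is hypercontractivity applied to $\|F\|^2$.

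### 7.1 Proof of Theorem 2

**Part (a).** Divide the $x_d$ by $\sqrt{1+\gamma}$, so that they are standard Gaussian under $Q$. Under $P$ and given $v$, they are standard Gaussian on $v^\perp$. Their coordinate along $v$ is an independent copy of $y=(a\omega+z)/\sqrt{1+\gamma}$, where $z\sim\mathcal N(0,1)$.

Let $h_j$ be the orthonormal Hermite polynomials and $c_j=\mathbb Eh_j(y)$. Expanding $\mathbb Ee^{ty-t^2/2}$ gives
$$\sqrt{j!}\,c_j=(1+\gamma)^{-j/2}\,\mathbb E(a\omega+\mathrm i\sqrt\gamma z)^j .$$
So $c_j=0$ for odd $j$, and $c_2=0$ under (H2). Since $\gamma\le\pi a^2$, we have for $j\ge1$
$$\sqrt{(2j)!}\,|c_{2j}|\le\mathbb E(a^2\omega^2+\gamma z^2)^j\le2^{j+1}\pi a^{2j}(2j-1)!!.$$
As $((2j-1)!!)^2\le(2j)!$, it follows that $c_{2j}^2\le4\pi^2(4a^4)^j$.

Given $v$, the likelihood ratio is $\prod_d\sum_jc_jh_j(\langle v,x_d\rangle)$. Let $\mathcal L_\nu$ be the projection of $dP/dQ$ on the polynomials of degree at most $\nu$ in $L^2(Q)$. For an independent copy $v'$ of $v$,
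$$\mathbb E_Q\big[h_j(\langle v,x_1\rangle)h_{j'}(\langle v',x_1\rangle)\big]=\mathbf 1_{j=j'}\langle v,v'\rangle^j,\qquad\mathbb E\langle v,v'\rangle^{2j}\le(2j/k)^j.$$
As in [20, Lemma 6.4], we obtain
$$\mathbb E_Q\mathcal L_\nu^2=\sum_{j_1+\dots+j_D\le\nu}\mathbb E\langle v,v'\rangle^{j_1+\dots+j_D}\prod_dc_{j_d}^2\le\exp\Big(D\sum_{j\ge1}c_{2j}^2(\nu/k)^j\Big).$$

In both cases $a^4\ll k$. Under (H1) this is the assumption $n\theta^2\ll1$. Under (H2) it follows from $n^2\theta^2\ll n^{3/2}\theta\ll r_*\ll k$. So for $\nu=n^\delta$ with $\delta$ small, the series is dominated by a geometric series with ratio $o(1)$. The exponent is then of order at most
$$\frac{D\pi^2a^4\nu}k\asymp\nu\,\frac{n\mu^2}D\quad\text{under (H1)},\qquad\frac{D\pi^2a^8\nu^2}{k^2}\asymp\nu^2\,\frac{r_*^2}{k^2}\quad\text{under (H2)}.$$
It tends to zero if $\delta$ is small. Cauchy–Schwarz gives $|\mathbb E_PF-\mathbb E_QF|^2\le(\mathbb E_Q\mathcal L_\nu^2-1)\operatorname{Var}_QF$, which proves (a).

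**Part (b).** Under either law, write $x_d=3\sqrt n\,\beta_d+z'_d$. Draw an $(n+1)\times k$ standard Gaussian matrix $\Phi$. By (G1), $\|\Phi\|\le3\sqrt n$ with high probability. Using fresh standard Gaussian vectors $z''_d$, form the $(n+1)\times D$ matrix with columns
$$\frac{\Phi x_d}{3\sqrt n}+\Big(I-\frac{\Phi\Phi^\top}{9n}\Big)^{1/2}z_d''.$$
Given $\Phi$ and $(\beta_d)$, these columns are independent with laws $\mathcal N(\Phi\beta_d,I)$. Hence, given $(\beta_d)$ and up to $o(1)$ in total variation, the rows are independent copies of $(\langle\beta_d,\phi\rangle+\zeta_d)_{d\le D}$, where $\phi$ and $\zeta$ are independent standard Gaussian vectors.

Repeat each of the first $n$ rows at all grid points, add $\mathcal N(0,\sigma^2)$ errors, and compute $\hat f$ from these data.

*Under $P$, the data come from a law in $\mathcal P$.* Write $\beta_d=\sqrt{2\theta}\,\omega_dv+\beta_d^\perp$. Under (H1), $\beta^\perp_d=0$. Under (H2), $\beta_d^\perp\sim\mathcal N(0,\frac{3\mu}{2D}(I-vv^\top))$ and $1\ll k\ll D$. In both cases, with high probability,
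$$\#\{d:\omega_d\ne0\}=(\tfrac34+o(1))s,\qquad\max_d\|\beta_d^\perp\|^2\le C\frac{k\mu}D,\qquad\Big\|\sum_d\beta_d^\perp\beta_d^{\perp\top}\Big\|\le2\mu .$$

Let $\varphi(x)=(1-x)(1-3x)\mathbf 1_{x\le1}$ for $x\ge0$, and put $\chi(t)=\varphi(8\mu p\min_h|t-t_h|)$. Then $|\chi|\le1$ and
$$\chi(t_h)=1,\qquad\int_0^1\chi=0,\qquad\int_0^1\chi^2\le\frac1{4\mu},\qquad|\chi(t)-\chi(t')|\le C(\mu p|t-t'|)^\alpha .$$
On the grid, the rows have the law of the process
$$Z_d(t)=\sqrt{2\theta}\,\omega_d\langle v,\phi\rangle+\zeta_d+\chi(t)\langle\beta_d^\perp,\phi\rangle .$$

The last term is independent of the first two and orthogonal to them in $\mathbb H$. Its covariance operator has norm at most $1/2$. Therefore $f_1$ is the constant function $\omega/\|\omega\|$, which is $s$-sparse, while $\mu_1=(\frac32+o(1))\mu$ and $\mu_2=1$.

Under (H1) the curves are constant. Under (H2) their increments satisfy Definition 1 with constant
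$$C(\mu p)^{2\alpha}k\mu/D=Ck/r\ll1.$$
The pointwise variances are at most $2\theta+1+o(1)\le B$. So the law belongs to $\mathcal P$.

*The test.* Let $e\in\mathbb R^D$ keep the $s$ entries of $(\int\hat f_d)_d$ that are largest in absolute value. Then $\|e\|\le1$. Let $y$ be the unused row, and decide $P$ when $\langle e,y\rangle^2\ge\mu/\log n$.

Under $P$, the vector $e$ is within $o(1)$ of $\pm\omega/\|\omega\|$ with high probability. So $\langle e,y\rangle$ is conditionally Gaussian with variance at least $\mu$.

Under $Q$, the conditional variance is at most $1+s\max_d\|\beta_d\|^2$. Under (H1) this equals $1$. Under (H2) it is at most $1+C\mu sk/D\ll\mu$ with high probability, because $sk/D\le sr/D\ll1$ by (S). Both error probabilities tend to zero. ∎

### 7.2 Proof of Theorem 3

Fix a law in $\mathcal P$. Let $S$ be the set of nonzero components of $f_1$, and put
$$\xi=\frac{\langle Z,f_1\rangle}{\sqrt{\mu_1}},\qquad Z^\perp=Z-\sqrt{\mu_1}\,\xi f_1,\qquad g=\sqrt{\mu_1}Jf_1,\qquad\bar g=\frac g{\|g\|},\qquad\theta_d=\|g_d\|^2 .$$
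The first lemma splits an observation into signal, background and aliasing. It also counts the spurious components.

**Lemma 5.** *(i) The vector $g$ is supported in $S$, $\theta_d\le B$, and $\|g-\sqrt{\mu_1}f_1\|^2\le Lsp^{-2\alpha}$.*

*(ii) There is a jointly Gaussian decomposition $Y=\xi g+Y^b+Y^a$, with $(Y^b,Y^a)$ independent of $\xi$, such that*
$$\|\operatorname{Cov}Y^b\|\le C,\qquad\mathbb E\|Y^b_d\|^2\le C,\qquad\mathbb E\|Y_d^a\|^2\le Lp^{-2\alpha}.$$

*(iii) For $\lambda\ge C$, the number $N(\lambda)$ of eigenvalues of $\Sigma$ above $\lambda$ is at most $1+Cr(\mu/\lambda)^{1+2\alpha}$. Moreover,*
$$\sum_j\min(\lambda_j(\Sigma),\mu)^2\le C(D+\mu^2+r\mu^2)\log n .$$

Under (S), the lemma gives $(1-o(1))\mu\le\|g\|^2\le(2+o(1))\mu$ and $\|\bar g-f_1\|^2\le Csp^{-2\alpha}/\mu$. It also gives
$$\big\|\operatorname{Cov}\big((Y-\xi g)_I\big)\big\|\le\Delta:=C(1+sp^{-2\alpha})\ll\mu\qquad\text{whenever }|I|\le4s. \tag{5}$$

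**Lemma 6.** *Assume (S), (E2) and $D>n$. With high probability, the set $T$ of Step 3 satisfies $|T|\ll n\mu$ and $\|g_T\|^2\ge\mu/2$.*

**Lemma 7.** *Assume (S), and let $T$ be a fixed set with $\|g_T\|^2\ge\mu/2$. If $|T|\ll n\mu$ or (E1) holds, then $|\langle v_0,\bar g\rangle|\ge1/3$ with high probability. Neither of these two conditions is needed if (4) is maximized only over the matrices $vv^\top$ with $v$ an $s$-sparse unit vector.*

**Lemma 8.** *Assume (S), and let $v_j$ be a fixed $s$-sparse unit vector with $|\langle v_j,\bar g\rangle|\ge1/3$. With high probability,*
$$\ell(v_{j+1},\bar g)\le C(\Delta/\mu)\,\ell(v_j,\bar g)+C\sqrt\rho .$$

**End of the proof of Theorem 3.** Lemma 7 applies to $T$, either directly or by Lemma 6. Lemma 8 can then be iterated, because its right side is $o(1)$. After the bounded number of steps prescribed in Step 5, we have $\ell(\hat f,\bar g)\le C/n+C\sqrt\rho$. The result follows from $\rho\ge1/n$ and $\|\bar g-f_1\|^2\le C\rho$. ∎

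### 7.3 Deterministic bounds: proof of Lemma 5

The function $\sqrt{\mu_1}f_1(t)=\mathbb E[\xi Z(t)]$ is continuous, so its components outside $S$ vanish at the grid points. The processes $\sqrt{\mu_1}\xi f_1$ and $Z^\perp$ are independent. Each of them therefore satisfies the increment and variance bounds of Definition 1. This proves (i).

For $\lambda\ge1$, choose in each $I_h$ an interval of length $1/(\lambda p)$ that contains $t_h$. Let $\Pi_\lambda z$ be the histogram whose value on $I_h$ is the average of $z$ over this interval. By Jensen's inequality, $\|\Pi_\lambda z\|^2\le\lambda\|z\|^2$. Hence
$$\|\operatorname{Cov}(\Pi_\lambda Z^\perp)\|\le B\lambda,\qquad\mathbb E\|(JZ^\perp-\Pi_\lambda Z^\perp)_d\|^2\le L(\lambda p)^{-2\alpha}.$$
For (ii), take $Y^a=JZ^\perp-\Pi_1Z^\perp$, and let $Y^b$ be $\Pi_1Z^\perp$ plus the measurement noise.

For general $\lambda\ge1$, the same bounds give
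$$\Sigma\preceq gg^\top+(2B\lambda+\sigma^2)I+K_\lambda,\qquad K_\lambda\succeq0,\qquad\operatorname{tr}K_\lambda\le2LD(\lambda p)^{-2\alpha}.$$
So $\Sigma$ has at most $1+\operatorname{tr}K_\lambda/\lambda$ eigenvalues above $(2B+\sigma^2+1)\lambda$. This is the bound on $N$. Finally, since $\operatorname{tr}\Sigma\le CD$,
$$\sum_j\min(\lambda_j,\mu)^2=\int_0^\mu2\lambda N(\lambda)\,d\lambda\le CD+\mu^2+CDp^{-2\alpha}\int_1^\mu\lambda^{-2\alpha}d\lambda .$$
The last integral is at most $(1+\mu^{1-2\alpha})\log\mu$, and $Dp^{-2\alpha}\mu^{1-2\alpha}=r\mu^2$. ∎

### 7.4 Random bounds for the screening: proof of Lemma 6

**The law of a draw.** Condition on the data used to define $\psi$. By (G1), with high probability $\frac12I\preceq\operatorname{Cov}\psi\preceq2I$, and every later batch has $\Psi^\top\Psi\succeq I/\tau$. We work on this event.

For any vector $Y^\circ$ that is jointly Gaussian with $Y$, write $Y^\circ=\Lambda^\circ\psi+E^\circ$. Here $E^\circ$ is independent of $\psi$ and has covariance $R^\circ$. Then
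$$\Lambda^\circ\Lambda^{\circ\top}\preceq2\operatorname{Cov}Y^\circ,\qquad R^\circ\preceq\operatorname{Cov}Y^\circ. \tag{6}$$
For $Y$ itself we write $\Lambda$ and $R$. For $\xi$ we write $u^\top$ in place of $\Lambda^\circ$. Thus
$$\Lambda=gu^\top+\Lambda^b+\Lambda^a,\qquad\|u\|^2\le2.$$

In the analysis, the matrix $H$ of a draw is also applied to the unobserved copies of $Y^\circ$. Since $\Psi^\top H=I$ and $H^\top H=\tau I$, the result is
$$\hat\Lambda^\circ=\Lambda^\circ+\sqrt\tau K^\circ G,\qquad K^\circ K^{\circ\top}=R^\circ, \tag{7}$$
where $G$ is standard Gaussian given $\Psi$. By stacking vectors, the same $G$ serves for several choices of $Y^\circ$. Different draws are independent.

Put $\lambda_0=\mu/A^2$.

**Lemma 9.** *With high probability, $\|R\|\le C\lambda_0$, $\|R\|_F^2\le Cn\lambda_0^2$, and*
$$\dim V_0\le A^4(1+r),\qquad\|\Lambda P_{V_0}\|^2\le3A\mu,\qquad\|P_{V_0}u\|\ge c,$$
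*where $P_V$ is the orthogonal projection on $V$.*

*Proof.* **The residual covariance.** We follow the range-finder argument of [13]. By Lemma 5(iii) and (3),
$$\sum_j\min(\lambda_j(\Sigma),\lambda_0)^2\le C\eta n\mu^2\log n=o(n\lambda_0^2).$$
Let $E_1$ be the spectral subspace of $\Sigma$ for the eigenvalues above $\lambda_0$, and let $E_2=E_1^\perp$. Write $\Sigma_1,\Sigma_2$ for the restrictions of $\Sigma$. Then $\dim E_1=o(q)$ and $\|\Sigma_2\|_F^2=o(q\lambda_0^2)$.

Write $\mathbf Y_0=(G_1\Sigma_1^{1/2},G_2\Sigma_2^{1/2})$. By (G1), with high probability $G_1^\top G_1\succeq\frac q2I$ and $\|\Sigma_2G_2^\top\|^2\le Cq\lambda_0^2$. For $h\in E_1$, put $z=G_1(G_1^\top G_1)^{-1}\Sigma_1^{-1/2}h$. Then $\mathbf Y_0^\top z=h+e$, where $e=\Sigma_2^{1/2}G_2^\top z\in E_2$ satisfies
$$e^\top\Sigma e\le C\lambda_0^2\,h^\top\Sigma^{-1}h. \tag{8}$$

The variable $\langle h+e,Y\rangle$ is a linear function of $\psi$. So for a unit vector $y=h+h'$ with $h'\in E_2$,
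$$y^\top Ry\le\operatorname{Var}\langle h'-e,Y\rangle\le C\lambda_0.$$
Together with $R\preceq\Sigma$, this gives $\lambda_j(R)\le C\min(\lambda_j(\Sigma),\lambda_0)$. Both bounds on $R$ follow.

**A feature correlated with $\xi$.** We have $g^\top\Sigma^{-1}g\le1$ because $\Sigma\succeq gg^\top$. We also have $g^\top\Sigma g\le5\mu^2$ by (5). Let $h$ be the projection of $g$ on the spectral subspace of $\Sigma$ for $[\mu/8,40\mu]$. The parts of $g$ below and above this interval each have squared norm at most $\mu/8$. Thus $h\in E_1$, $\|h\|^2\ge\mu/2$ and $h^\top\Sigma^{-1}h\le1$.

By (8), $\langle g,e\rangle^2\le e^\top\Sigma e\le C\lambda_0^2$ and $\|\Sigma e\|^2\le C\lambda_0^3$. Put $\zeta=\langle h+e,Y\rangle/\mu$ and $x=\mathbb E[\zeta\psi]$. Since $\zeta$ is a linear function of $\psi$,
$$\|x\|^2\le2\mathbb E\zeta^2\le C,\qquad\langle u,x\rangle=\frac{\langle g,h+e\rangle}\mu\ge\frac13,\qquad\|\Lambda x\|^2=\frac{\|\Sigma(h+e)\|^2}{\mu^2}\le C\mu. \tag{9}$$

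**The window.** Let $N_i=\hat\Lambda^{(i)}-\Lambda$. The range of $\Lambda$ has dimension at most $q$, so by (G1) the projection of $N_i$ on it has squared operator norm at most $C\lambda_0$. Applying (G2) to the two stacked Gaussian matrices gives
$$\|\operatorname{sym}(N_1^\top N_2)\|\le C\tau(\sqrt q\|R\|_F+q\|R\|)\le C\lambda_0.$$
Hence, with high probability, for all $y\in\mathbb R^q$,
$$\big|y^\top\hat Gy-\|\Lambda y\|^2\big|\le\tfrac12\|\Lambda y\|^2+C\lambda_0\|y\|^2. \tag{10}$$
Every unit vector $y\in V_0$ therefore satisfies $\mu/(2A)\le\|\Lambda y\|^2\le3A\mu$. By (6) and Lemma 5(iii),
$$\dim V_0\le N(\mu/(5A))\le1+CA^3r.$$

Let $V_-$ and $V_+$ be the spectral subspaces of $\hat G$ below and above the window. For a unit vector $y\in V_-$, (10) gives $\|\Lambda y\|^2\le3\mu/A$. By (5) and (6),
$$\|(\Lambda y)_S\|\ge\|g\|\,|\langle u,y\rangle|-\sqrt{2\Delta}.$$
It follows that $\|P_{V_-}u\|=o(1)$.

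Next, $\hat G\succeq-C\lambda_0I$ and $x^\top\hat Gx\le C\mu$, so $\|P_{V_+}x\|^2\le C/A$. Splitting $\langle u,x\rangle$ over $V_-$, $V_0$ and $V_+$ and using (9), we get $\frac13\le C\|P_{V_0}u\|+o(1)$. ∎

**Lemma 10.** *Suppose that the conclusions of Lemma 9 hold and that $\|P_{V_j}u\|\ge c_0$ for a constant $c_0>0$. With high probability, $|T_j|\ll n\mu$ and at least one of the following holds:*

* *$\|g_{T_j}\|^2\ge\mu/2$;*
* *round $j$ is not the last one, and $\|P_{V_{j+1}}u\|\ge\|P_{V_j}u\|-o(1)$.*

Lemma 6 follows from Lemmas 9 and 10. There are boundedly many rounds, and the first alternative must occur in one of them.

*Proof of Lemma 10.* Restrict $u$, the matrices $\Lambda^\circ$ and all draws to $V_j\cong\mathbb R^k$. Put
$$w_d=\|\Lambda_d\|_F^2,\qquad U=\{1,\dots,D\}\setminus T_j.$$

**Sizes.** By (2) and (3), $r\le\eta^2n\mu\theta$, and each of $n$, $r_*$ and $n\mu\theta$ is at least $n\theta\ge1/\eta$. Hence
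$$k\le2A^4\eta\min(n,\ r_*,\ n\mu\theta). \tag{11}$$
We deduce that
$$b\Big(\sqrt{A\mu}+\frac{\sqrt{kD}}n\Big)\le CA^5\sqrt\eta\,\mu\theta=CA^{-5}\mu\theta. \tag{12}$$
Indeed, the term $\theta/A$ of $b$ contributes at most $\theta(\sqrt\mu+\sqrt{D/n})\le2\sqrt\eta\,\mu\theta$. The other term contributes $A^{3/2}\sqrt{k\mu}/n+Ak\mu\theta/r_*$, which is bounded using (11) and $1/n\le\theta$. This is the place where $r\ll r_*$ is needed.

**The selected set.** By (7), $\mathbb E\hat w_d=w_d$, and
$$\Omega_{dd'}:=\operatorname{Cov}(\hat w_d,\hat w_{d'})=2\tau\langle R_{dd'},\Lambda_d\Lambda_{d'}^\top\rangle+\tau^2k\|R_{dd'}\|_F^2. \tag{13}$$
Since $\operatorname{tr}R_{dd}\le C$, we have $\Omega_{dd}\le C(w_d/n+k/n^2)$. By (G3), with high probability $|\hat w_d-w_d|\le w_d/2+b/4$ for all $d$. The same holds for the statistic that defines $T_j$. Therefore
$$w_d\ge b/2\ \text{ on }T_j,\qquad\max(w_d,|\hat w_d|)\le4b\ \text{ on }U. \tag{14}$$

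By (6), $\|\Lambda_d^a\|_F^2\le2Lp^{-2\alpha}=o(\theta/A)$ and $\|\Lambda^b\|_F^2\le Ck$. Each $d\in T_j\setminus S$ thus has $\|\Lambda_d^b\|_F^2\ge\theta/(4A)$. By (11),
$$|T_j|\le s+CAk/\theta\le CA^5\eta\,n\mu\ll n\mu.$$

**The remaining signal.** From now on suppose that $\|g_{T_j}\|^2<\mu/2$, so that $\|g_U\|^2\ge\mu/3$. Let $\bar u=u/\|u\|$, and define
$$S_0=\big\{d\in S:\|\Lambda_d^b\bar u\|\ge c_0\|g_d\|/4\big\},\qquad S_1=\big\{d\in U\setminus S_0:\theta_d\ge\sqrt\eta\,\theta\big\}.$$
Since $\|\Lambda^b\|\le C$, we have $\|g_{S_0}\|\le C$. It follows that $\sum_{S_1}\theta_d\ge\mu/4$.

For $d\in S_1$ we have $p^{-2\alpha}\le\sqrt\eta\,\theta_d$, and so $\sqrt{w_d}\ge\|\Lambda_d\bar u\|\ge c_0\|g_d\|/2$. By Cauchy–Schwarz and $|S_1|\le s$,
$$\kappa:=\sum_{d\in S_1}w_d\theta_d\ge c\sum_{d\in S_1}\theta_d^2\ge c\mu\theta. \tag{15}$$
On the other hand, $\kappa\le Cb\mu$ by (14). If $k=1$, then $b\le2\theta/A$, which contradicts (15). So the round is not the last one.

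Put
$$Y^\flat=Y^b+\xi g_{S_0},\qquad Y'=Y-Y^\flat=\xi(g-g_{S_0})+Y^a,$$
and let $\Sigma^\flat,\Sigma'$ be their covariances. Then $\|\Sigma^\flat\|\le C$ and $\operatorname{tr}\Sigma^\flat_{dd}\le C$. In what follows, $\hat\Lambda^\circ$ and $\hat u$ refer to the fifth draw. We shall show that, for some scalar $t_0$ and with high probability,
$$\|\hat M-M-t_0I\|=o(\kappa),\qquad\text{where }M=\sum_{d\in U}w_d\,\hat\Lambda_d'^\top\hat\Lambda'_d. \tag{16}$$

**Removing the background.** Let $\hat W$ be block diagonal with blocks $\hat w_d\mathbf 1_{d\in U}I_p$. It is independent of the fifth draw, and $\|\hat W\|\le4b$ by (14). With $Y^\sharp=2Y-Y^\flat$,
$$\hat M-\hat\Lambda'^\top\hat W\hat\Lambda'=\operatorname{sym}\Big[(\Lambda^\flat+\sqrt\tau K^\flat G)^\top\hat W(\Lambda^\sharp+\sqrt\tau K^\sharp G)\Big].$$
By (6) and Lemma 9,
$$\|\Lambda^\flat\|+\|K^\flat\|\le C,\qquad\|\Lambda^\sharp\|+\|K^\sharp\|\le C\sqrt{A\mu},\qquad\|K^\sharp\|_F\le C\sqrt D.$$

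Expand the product. The term without $G$ has norm at most $Cb\sqrt{A\mu}$. The two terms linear in $G$ satisfy the same bound by (G1), because their coefficients have rank at most $k$ and $\tau(k+\log n)\le1$.

For the quadratic term, apply (G2) with $K=\operatorname{sym}(K^{\flat\top}\hat WK^\sharp)$ and $t=\log n$. This term is within $Cb(\sqrt{kD\log n}/n+\sqrt{A\mu})$ of a multiple of the identity. By (12) and (15), all these errors are $o(\kappa)$.

**Replacing the weights.** By (7), (11) and (G3), with high probability
$$\|\hat u-u\|=o(1),\qquad\max_d\|\hat\Lambda^a_d\|_F^2\le Cp^{-2\alpha}.$$
For $d\in U$ it follows that $\|\hat\Lambda'_d\|_F^2\le Ce_d$, where $e_d=\theta_d\mathbf 1_{d\in S_1}+\sqrt\eta\,\theta$. Take expectations over the third and fourth draws only. By (13),
$$\mathbb E\big\|\hat\Lambda'^\top\hat W\hat\Lambda'-M\big\|_F^2\le C\sum_{d,d'}|\Omega_{dd'}|e_de_{d'}\le\frac Cn\sum_{\Theta\in\{R,\Lambda\Lambda^\top\}}\ \sum_{d,d'}\|\Theta_{dd'}\|_F^2\,e_de_{d'} .$$

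Let $E$ be block diagonal with blocks $\theta_d\mathbf 1_{d\in S_1}I_p$. The inner sum equals $\|\Theta^{1/2}(E+\sqrt\eta\,\theta I)\Theta^{1/2}\|_F^2$. It is therefore at most
$$2\|E^{1/2}\Theta E^{1/2}\|_F^2+2\eta\theta^2\|\Theta\|_F^2.$$
Both choices of $\Theta$ satisfy $\|\Theta\|_F^2\le CA^2n\mu^2$ and $0\preceq\Theta\preceq4\Sigma^\flat+4\Sigma'$. Moreover, by (15),
$$\|E^{1/2}\Sigma^\flat E^{1/2}\|_F^2\le\|\Sigma^\flat\|\operatorname{tr}(E\Sigma^\flat E)\le C\kappa,\qquad\|E^{1/2}\Sigma'E^{1/2}\|_F\le\operatorname{tr}(E\Sigma')\le C\kappa .$$
The expectation is thus at most
$$C\big(\kappa/n+\kappa^2/n+A^2\eta\,\mu^2\theta^2\big).$$
This is $o(\kappa^2)$, since $n\kappa\ge cn\theta\mu\to\infty$ and $A^2\eta\to0$. Markov's inequality completes the proof of (16).

**The new subspace.** On $S_1$ we have $\hat\Lambda'_d=g_d\hat u^\top+\hat\Lambda^a_d$. Hence $M\preceq2\kappa\,\hat u\hat u^\top+M_1$, where $M_1\succeq0$ and
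$$\operatorname{tr}M_1\le C\sqrt\eta\,\theta\sum_dw_d\le C\sqrt\eta\,\theta\,kA\mu .$$
With $k'=\lceil k/A\rceil$, this gives
$$\lambda_{k'+1}(M)\le\operatorname{tr}M_1/k'\le CA^2\sqrt\eta\,\mu\theta=o(\kappa).$$
By (16), every unit vector $y\in V_j$ orthogonal to $V_{j+1}$ then satisfies $y^\top My=o(\kappa)$. On the other hand,
$$y^\top My\ge\sum_{d\in S_1}w_d\Big(\tfrac12\theta_d\langle\hat u,y\rangle^2-Cp^{-2\alpha}\Big)\ge\kappa\Big(\tfrac12\langle\hat u,y\rangle^2-C\sqrt\eta\Big).$$
So $\langle\hat u,y\rangle=o(1)$ uniformly in such $y$, and the same is true of $\langle u,y\rangle$. This is the second alternative. ∎

### 7.5 Proofs of Lemmas 7 and 8

Both proofs use the following fact. If $x$ is $s$-sparse, then for every $y$,
$$\|\mathcal T_s(y)-x\|\le2\max_{|I|\le2s}\|(y-x)_I\|. \tag{17}$$
To see this, let $I$ be the union of the supports of $x$ and $\mathcal T_s(y)$. Then $\mathcal T_s(y)$ is a best $s$-sparse approximation of $y_I$.

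*Proof of Lemma 7.* For a feasible $X$ and a data matrix $\mathbf M$, put $\|\mathbf M\|_X^2=\operatorname{tr}(\mathbf MX\mathbf M^\top)/m$. This defines a seminorm, and the objective of (4) is $\|\mathbf Y_T\|_X^2$.

By (G3), each block of the empirical second-moment matrix of $Y^a$ has Frobenius norm at most $Cp^{-2\alpha}\log n$. Hence
$$\|\mathbf Y^a_T\|_X^2\le Csp^{-2\alpha}\log n=o(\mu).$$

For the background, three bounds hold with high probability, uniformly in $X$.

* By (G1), $\|\mathbf Y^b_T\|_X^2\le C(1+|T|/n)$.
* Each block of the empirical second-moment matrix of $Y^b$ has mean squared Frobenius error at most $C/n$. So (G3) gives $\|\mathbf Y^b_T\|_X^2\le C+Cs\log n/\sqrt n$.
* If $X=vv^\top$ with $v$ $s$-sparse, (G1) and a union bound over supports give $\|\mathbf Y^b_T\|_X^2\le C(1+s\log D/n)$.

In each case of the lemma, one of these bounds is $o(\mu)$. Therefore, uniformly in $X$,
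$$\|\mathbf Y_T\|_X=(g_T^\top Xg_T)^{1/2}+o(\sqrt\mu).$$

With $x=g_T/\|g_T\|$, the matrix $xx^\top$ is feasible. Thus $x^\top\hat Xx\to1$, and
$$\|\hat X-xx^\top\|_F^2\le2-2x^\top\hat Xx\to0.$$
By (17), $\ell(v_0,x)\to0$. The claim follows from $\langle x,\bar g\rangle=\|g_T\|/\|g\|\ge\frac12-o(1)$. ∎

*Proof of Lemma 8.* Write $v=v_j$. By (5), $v^\top\Sigma v\le3\mu$. Condition on the values $\langle v,Y_i\rangle$ in the batch. Gaussian regression gives $\hat\Sigma v=t\,\Sigma v+N$, where $t\sim\chi^2_m/m$ and $N$ is centered Gaussian with covariance at most $(3t\mu/m)\Sigma$. With high probability,
$$t\in[\tfrac12,2],\qquad\max_d\|N_d\|^2\le C\mu\log D/n.$$

Let $\Sigma^\perp=\operatorname{Cov}(JZ^\perp)$. Write $v=\langle v,\bar g\rangle\bar g+v'$, so that $v'$ is $2s$-sparse and $\|v'\|\le\ell(v,\bar g)$. Then
$$\Sigma v=\langle v,\bar g\rangle\Big(\|g\|^2+\frac{\sigma^2}p\Big)\bar g+\langle v,\bar g\rangle\,\Sigma^\perp\bar g+(\Sigma-gg^\top)v'.$$
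Since $\langle Z^\perp,f_1\rangle=0$, we have
$$\langle JZ^\perp,\bar g\rangle=\langle JZ^\perp-Z^\perp,\bar g\rangle+\langle Z^\perp,\bar g-f_1\rangle,$$
and so $\bar g^\top\Sigma^\perp\bar g\le Csp^{-2\alpha}$. For $|I|\le2s$, (5) and Cauchy–Schwarz now give
$$\|(\Sigma^\perp\bar g)_I\|^2\le C\Delta\,sp^{-2\alpha}\le C\mu^2\rho,\qquad\|((\Sigma-gg^\top)v')_I\|\le\Delta\|v'\|.$$
We also have $\|N_I\|^2\le C\mu^2\rho$.

Hence $\hat\Sigma v=t'\bar g+e$, where $|t'|\ge c\mu$ and $\|e_I\|\le C\Delta\,\ell(v,\bar g)+C\mu\sqrt\rho$ for all $|I|\le2s$. Apply (17) and normalize. ∎

### 7.6 Proofs of Proposition 1 and Corollary 4

*Proof of Proposition 1.* For the upper bound, take $T=\{1,\dots,D\}$ and use the last case of Lemma 7, followed by Step 5.

For the discretization term of the lower bound, let $Z=\sqrt\mu\,\xi f^\pm$. The first $s$ components of $f^\pm$ equal
$$s^{-1/2}\Big(\sqrt{1-\delta^2}\pm\sqrt2\,\delta\sin\big(2\pi(p-1)t\big)\Big),$$
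where $\pi$ has its usual meaning, and the other components vanish. If $\delta^2=c\min(1,sp^{-2\alpha}/\mu)$, both laws belong to $\mathcal P$. They produce the same observations, while $\ell(f^+,f^-)=2\delta$.

For the sampling term, let $s'=\lfloor s/2\rfloor$. Let $e_0\in\mathbb R^D$ be the normalized indicator of the first $s'$ coordinates. The sparse Varshamov–Gilbert bound provides $\exp(cs\log D)$ normalized indicators $e_j$ of $s'$-subsets of the other coordinates, at mutual distances at least $c$.

Put $y_j=\sqrt{1-\delta^2}\,e_0+\delta e_j$. Constant curves with law $\mathcal N(0,I+\mu y_jy_j^\top)$ belong to $\mathcal P$. The Kullback divergence between two such samples is at most $n\mu\delta^2$. Fano's inequality with $\delta^2=c\min(1,s\log D/(n\mu))$ concludes the proof. ∎

*Proof of Corollary 4.* In (i), the range of $D$ gives $r_*\ll n$. Moreover,
$$\frac r{r_*}=\frac{s}{\mu\,p^{2\alpha}}\cdot\frac{D^{3/2}}{n^2\mu^{2+2\alpha}}.$$
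So the two cases satisfy (E2) and (H2) respectively, and both satisfy (S).

In (ii), $D\ll n\mu^2$ gives $r\ll n\mu^{1-2\alpha}p^{-2\alpha}$ and $\min(n,r_*)\ge n^{3/2}\theta$. Hence $p\gg p_*$ implies (S) and (E2). Conversely, for $D=n^{1-\delta}\mu^2$,
$$r\asymp n^{1-\delta}\mu^{1-2\alpha}p^{-2\alpha},\qquad r_*\asymp n^{(3+\delta)/2}\theta.$$
If $p_0\ll p\ll p_*$ and $\delta$ is small, then $s\ll D$, (S) and (H2) all hold.

Part (iii) follows from the definition of $p_*$. ∎
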